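# Which Dynamics Does a Koopman Lift Choose? A Szegő Selection Principle for Learning from Distribution Snapshots

Claude

*Autonomous unpublished manuscript*

## Abstract

Many vector fields can generate the same population snapshots, and a Koopman model fitted to those snapshots must choose among them. We determine the choice made by the weak population residual of KoopCell (Lu et al., 2026) with Fourier observables on the torus. Truncating the dictionary acts as a hidden regularizer. Under conditions that cover all identifiable data and, for weakly damped dictionaries, all smooth data without translation symmetry, the estimator selects the consistent field of least Szegő energy, an explicit $H^{1/2}$ energy. The same energy gives the exact asymptotics of the minimum residual. The minimizers are automatically stable in the data norm, which yields convergence to the Koopman semigroup for identifiable data with no stability assumption. In contrast, we construct smooth data satisfying KoopCell's determinacy condition on which the learned propagators converge to the wrong flow.

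## 1 Introduction

Unpaired snapshots record how a density changes, but not which individual moved where. Methods for learning dynamics from them therefore need a selection principle. Optimal transport states its principle openly: it chooses the velocity of least kinetic energy (Benamou & Brenier, 2000).

KoopCell (Lu et al., 2026) appears to need no such principle. It lifts the population to a space of observables and fits a linear generator by minimizing the residual of the continuity equation. Its convergence theorem excludes ambiguity by a determinacy assumption, and also assumes that the fitted propagators are uniformly stable. Yet the estimator returns an answer whether or not these assumptions hold. We ask: **when several flows explain the snapshots, which one does the lift choose?**

The answer comes from the edge of the dictionary. A vector field pushes the highest retained frequencies out of the dictionary, and the residual charges for this loss. A Fourier mode of the field with frequency $m$ affects a boundary layer of thickness proportional to $|m|$, so the total charge is an $H^{1/2}$ energy. Our contributions are as follows:

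- We show that the weak estimator equals generator EDMD for an implicitly regularized vector field. We identify the limit of this field and the sharp asymptotics of the residual.
- We prove that every minimizer is stable in the data norm, for every smooth encoder. For Fourier observables, we deduce convergence to the Koopman semigroup itself, with a criterion that is necessary and sufficient for weakly damped dictionaries.
- We compute a selected field in closed form, and show that the stability assumption of Lu et al. cannot be removed from their theorem.

## 2 Preliminaries

**Problem Formulation and Notation.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge2$, carry normalized Lebesgue measure. A smooth field $f$ with flow $F_t$ transports a smooth positive density $\rho_0$ to $\rho_t$, observed for $t\in[0,T]$. The Koopman semigroup is $U(t)h=h\circ F_t$. We set
$$\nu=\frac1T\int_0^T\rho_t\,dt,\qquad b=\frac{\rho_T-\rho_0}{T\nu},$$
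and write $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. Throughout, we assume that no constant vector $c\ne0$ satisfies $c\cdot\nabla\rho_t=0$ for all $t$. This excludes an exact translation symmetry of the fitting problem.

**Consistent Fields.** Let $\mathscr U$ be the closed affine space of square-integrable, time-dependent velocities with $\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0$. Its time-independent members form the set $\mathcal K$ of *consistent fields*. We call differences of consistent fields *gauge fields*. A gauge field $w$ satisfies $\nabla\cdot(\rho_tw)=0$ for all $t$, and hence
$$w\cdot\nabla(\rho_t/\rho_0)=0\quad\text{a.e.}\tag{1}$$
In particular, $\mathcal K=\{f\}$ if these gradients span $\mathbb R^d$ almost everywhere.

**Observables and the Weak Population Residual.** Fix $s\ge0$, and put $e_k=e^{ik\cdot x}$ and $\lambda_k=(1+|k|^2)^{-s}$. Let $V_N$ be the real trigonometric polynomials with frequencies $|k|\le N$, and let $\Pi_N$ be the $L^2(\nu)$-orthogonal projection onto $V_N$. The encoder $\Phi_N$ lists the $H^s$-orthonormal basis
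$$1,\qquad\sqrt{2\lambda_k}\cos(k\cdot x),\qquad\sqrt{2\lambda_k}\sin(k\cdot x)$$
of $V_N$, with one $k$ from each nonzero pair $\pm k$. The case $s=0$ gives coordinates of equal scale. For $s>1+d/2$ we are in the Koopman-invariant RKHS setting of Lu et al., with feature space $H^s$.

With $\mu_t=(\Phi_N)_\#\rho_t$, the weak population residual is
$$\mathcal J_N(A)=\frac12\int_0^T\|\partial_t\mu_t+\nabla\cdot(Az\,\mu_t)\|_{-1,\mu_t}^2\,dt.$$
Here $\|\sigma\|_{-1,\mu}$ is the least $L^2(\mu)$ norm of a field $q$ with $\sigma=-\nabla\cdot(q\mu)$. Minimizers exist (Lu et al., Appendix A.1), and $A_N$ denotes any one of them. It acts on observables by $L_N(a\cdot\Phi_N)=a\cdot A_N\Phi_N$. The learned Koopman operator is $U_N(t)=e^{tL_N}$.

**The Existing Guarantee.** Let $\Phi$ be the full feature map of $H^s$. Lu et al. (Appendix A.4) prove that the learned feature propagators converge strongly to $U(t)^*$ under two assumptions:

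- *Stability:* $\sup_N\sup_{0\le t\le T/2}\|e^{tA_N}\|<\infty$.
- *Finite-time linear determinacy (FT):* for each $t\in[0,T/2]$, the only bounded operator on $H^s$ pushing $\Phi_\#\rho_r$ to $\Phi_\#\rho_{r+t}$ for all $r\in[0,T/2]$ is $U(t)^*$.

## 3 Main Results

All proofs are given in Appendix A.

### 3.1 The Weak Estimator as Regularized Generator EDMD

For $u\in\mathscr U$, define its time average and its departure from autonomy by
$$\bar u=\frac1{T\nu}\int_0^Tu_t\rho_t\,dt,\qquad \mathcal V(u)=\frac1T\int_0^T\!\!\int|u_t-\bar u|^2\rho_t\,dx\,dt.$$
For a time-independent field $v$, define the closure error
$$\mathcal E_N(v)=\sum_{|k|\le N}\lambda_k\,\|(I-\Pi_N)(v\cdot\nabla e_k)\|_\nu^2 .$$
Finally, put $g_N=d^{-1}\sum_{|k|\le N}\lambda_k|k|^2$.

**Proposition 3.1.** *For every minimizer $A_N$, there is a minimizer $u^N\in\mathscr U$ of*
$$\mathcal F_N(u)=g_N\mathcal V(u)+\mathcal E_N(\bar u)$$
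*such that, with $f_N=\overline{u^N}$,*
$$L_Nh=\Pi_N(f_N\cdot\nabla h)\quad(h\in V_N),\qquad \min\mathcal J_N=\tfrac T2\min\mathcal F_N .$$

Thus $L_N$ is what generator EDMD (Klus et al., 2020) would return from exact velocity measurements of $f_N$. It remains to find the limit of $f_N$.

### 3.2 Selection by the Szegő Energy

For $\omega\in S^{d-1}$ and $\tau\ge0$, let $H_{\omega,\tau}$ be the closed complex span of $\{e_m:m\cdot\omega\le\tau\}$. We define the *Szegő energy*
$$E(v)=\int_{S^{d-1}}\int_0^\infty\operatorname{dist}^2_{L^2(\nu)}(\omega\cdot v,\,H_{\omega,\tau})\,d\tau\,d\omega,$$
where $d\omega$ is surface measure. When $\nu\equiv1$, it equals
$$\sum_m\int(m\cdot\omega)_+|\omega\cdot\hat v(m)|^2d\omega=\frac{|B^{d-1}|}{d+1}\sum_{m\ne0}|m|\Big(|\hat v(m)|^2+\frac{|m\cdot\hat v(m)|^2}{|m|^2}\Big),\tag{2}$$
where $B^{d-1}$ is the unit ball of $\mathbb R^{d-1}$. In general, $E$ lies between $\min\nu$ and $\max\nu$ times (2). It is therefore a quadratic form equivalent to the squared $H^{1/2}$ seminorm.

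Let $Z=\{x:\rho_t(x)=\rho_0(x)\text{ for all }t\in[0,T]\}$ be the set on which the density never changes.

**Theorem 3.2 (Selection principle).** *The energy $E$ has a unique minimizer $f^\star$ on $\mathcal K$. The sequence $(f_N)$ is precompact in $L^2$, and its limit points lie in $\mathcal K\cap H^{1/2}$. Suppose in addition that one of the following holds:*

1. *$s<1+d/2$;*
2. *$f^\star$ is an $H^{1/2}$-limit of smooth consistent fields;*
3. *$f^\star=f$ almost everywhere outside $Z$.*

*Then $f_N\to f^\star$ in $L^2$, and*
$$\min\mathcal J_N=\Big(\frac T2E(f^\star)+o(1)\Big)N^{d+1-2s}.$$

The field $f^\star$ depends only on the observed densities. In particular, it does not depend on the kernel smoothness $s$.

**Remark (Two snapshots).** Ambiguity is unavoidable in the trapezoidal version of the estimator with only two snapshots. With a complete set of spatial tests, its objective is
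$$\tfrac T2\,\|(\mu_T-\mu_0)/T+\nabla\cdot(Az\,\bar\mu)\|^2_{-1,\bar\mu},\qquad\bar\mu=(\mu_0+\mu_T)/2.$$
Take $\nu=(\rho_0+\rho_T)/2$ and $\mathscr U=\mathcal K=\{u:\nabla\cdot(\nu u)=-\nu b\}$, and let $f$ be any smooth member of $\mathcal K$. If $\nu$ has no continuous translation symmetry, the proofs of Proposition 3.1 and Theorem 3.2 apply with $\mathcal V=0$. Condition 2 always holds here, by truncating the Fourier series of $\nu(f^\star-f)$. For every $s$, the lift therefore solves an $H^{1/2}$ analogue of the least-kinetic-energy problem.

### 3.3 Stability and Convergence of the Learned Propagators

**Proposition 3.3 (Automatic stability).** *Consider any smooth encoder with linearly independent coordinates, and let $L$ be induced by any minimizer of its weak population residual. For every $h$ in the span of the coordinates,*
$$2\langle Lh,h\rangle_\nu=\langle bh,h\rangle_\nu,\qquad\text{and hence}\qquad\|e^{tL}\|_{L^2(\nu)}\le e^{\|b\|_\infty t/2}\quad(t\ge0).$$

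We call a field $u$ *regular* if the closure of $u\cdot\nabla$, defined on trigonometric polynomials, generates a $C_0$-semigroup $U^u(t)$ on $L^2$. Smooth fields are regular, and so are shears $(0,v(x_1))$ with $v\in L^2$. In both cases $U^u(t)$ is composition with the flow.

**Theorem 3.4 (Convergence without a stability assumption).**

*(a) For every $s\ge0$, population averages are predicted correctly on the training window:*
$$\sup_{0\le t\le T}\ \sup_{h\in V_N,\ \|h\|_\nu\le1}\Big|\int U_N(t)h\,\rho_0-\int h\,\rho_t\Big|\longrightarrow0 .$$

*(b) If one of conditions 1–3 holds and $f^\star$ is regular, then $U_N(t)\Pi_N\to U^{f^\star}(t)$ strongly in $L^2$, locally uniformly in $t\ge0$.*

*(c) If $f^\star=f$, and in particular if $\mathcal K=\{f\}$, then $U_N(t)\Pi_N\to U(t)$ in the same sense. For $s<1+d/2$, the condition $f^\star=f$ is also necessary.*

Part (c) includes extrapolation beyond $T$. It also tolerates discrete symmetries of the densities, such as $x\mapsto-x$, which violate FT.

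## 4 Examples

We use shear flows on $\mathbb T^2$ to answer two questions. **Q1.** What does the selected field look like? **Q2.** Does FT alone make it correct? For smooth $v$ and smooth $0\le\chi\le\frac12$, take
$$f=(0,v(x_1)),\qquad\rho_t=1+\chi(x_1)\cos(x_2-tv(x_1)).\tag{3}$$

### 4.1 Filling an Unobserved Gap

Let $T=2\pi$. Take $v=1$ for $|x_1|\le\pi/4$ and $v=-1$ for $|x_1-\pi|\le\pi/4$. Let $\chi$ be positive exactly on the interiors of these arcs, with $\chi'\ne0$ almost everywhere there. The snapshots do not depend on the values of $v$ in the two gaps, where the consistent field of least kinetic energy is zero.

**Proposition 4.1.** *For every $s\ge0$, we have $f_N\to(0,v^\star(x_1))$. The profile $v^\star$ is even, agrees with $v$ on the arcs, and is the elliptic integral*
$$v^\star(x_1)=\frac{\int_{x_1}^{\pi/2}|\cos2\theta|^{-1/2}d\theta}{\int_{\pi/4}^{\pi/2}|\cos2\theta|^{-1/2}d\theta},\qquad\frac\pi4\le x_1\le\frac{3\pi}4.$$
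*Moreover, $\min\mathcal J_N\sim\frac43N^{3-2s}$.*

Although the data are smooth, the selected field has square-root singularities.

### 4.2 Convergence to the Wrong Flow under FT

**Theorem 4.2.** *Let $s>2$, $T>0$ and $v=2+\sin x_1$. For every sufficiently small $\delta>0$, there is a smooth $\chi$ for which (3) has the following properties:*

*(a) FT holds, and $\min\mathcal J_N\to0$.*

*(b) $U_N(t)\Pi_N$ converges strongly in $L^2$ to the Koopman semigroup of a shear $f^\star\neq f$. This shear lies within $O(\delta)$ of a constant field in $H^{1/2}$.*

*(c) $\|e^{tA_N}\|\to\infty$ for all sufficiently small $t>0$.*

The true shear is thus replaced by a nearly rigid translation. By (c) and the uniform boundedness principle, the conclusion of the theorem of Lu et al. fails, although every hypothesis except stability holds. FT can be secured by information on a dense set, whereas the estimator can ignore a dense set of small $H^{1/2}$ capacity.

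## 5 Related Work

**Learning from distribution snapshots.** The closest work is Lu et al. (2026), which introduced the residual studied here and proved convergence under stability and FT. It leaves convergence to $U(t)$ itself open. The ambiguity of snapshot data is discussed by Weinreb et al. (2018). Nguyen & Malysheva (2026) describe the gauge of autonomous fields, including relation (1). Botvinick-Greenhouse & Yang (2026) give uniqueness theorems for maps and fields from finitely many densities. These works determine when the dynamics are ambiguous, whereas we determine how a Koopman lift resolves the ambiguity.

**Convergence of Koopman approximations.** With paired data, Korda & Mezić (2018) and Llamazares-Elias et al. (2024) prove convergence of EDMD and its generator version. Čukarska et al. (2026) obtain semigroup convergence from quasi-contractivity and the Trotter–Kato theorem, and show that uniform growth bounds can fail. Theorem 3.4(b) uses the same classical route, but here the field is unobserved and the growth bound comes from the snapshot objective. Closure errors also serve as spectral diagnostics in ResDMD (Colbrook & Townsend, 2024).

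**Szegő asymptotics.** The emergence of an $H^{1/2}$ energy at a frequency cutoff is the mechanism of the strong Szegő theorem (Szegő, 1952) and its multidimensional form (Widom, 1960). Weighted distances to half-spaces of frequencies go back to Helson & Lowdenslager (1958). Our variational argument follows the standard scheme of Γ-convergence. Nowhere dense sets that support Sobolev functions are also classical (Polking, 1972). To our knowledge, the selection principle and its consequences for snapshot learning are new.

## 6 Conclusions

Minimizing the weak population residual over a truncated Fourier dictionary carries an implicit $H^{1/2}$ prior on the vector field. This prior determines the limiting dynamics and the size of the residual. It is harmless when the snapshots identify the field among square-integrable fields, but it can override a field identified only among smooth ones. Natural next questions concern the energies induced by other dictionaries and by learned encoders.

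## Appendix A Theory

Section A.1 proves the two exact identities, and Section A.2 computes the limit of the closure error. Sections A.3 and A.4 prove the main theorems, and Section A.5 treats the examples. We write $\epsilon_N=N^{d+1-2s}$. Constants $c,C>0$ do not depend on $N$.

### A.1 Exact structure of the minimizers

For any smooth encoder $\Psi$ with latent laws $\mu_t$, the definition of the negative norm gives
$$\mathcal J(A)=\frac12\min_w\int_0^T\!\!\int|w_t(z)-Az|^2\,d\mu_t\,dt.\tag{4}$$
The minimum is over square-integrable $w$ with $\partial_t\mu_t+\nabla\cdot(w_t\mu_t)=0$.

*Proof of Proposition 3.3.* Let $A$ minimize $\mathcal J$, and let $w$ attain (4). Then $A$ also minimizes the integral with $w$ fixed, so $\iint(w_t-Az)z^\top d\mu_t\,dt=0$. For $h=a\cdot\Psi$, testing the continuity equation with $\frac12(a\cdot z)^2$ gives
$$T\langle Lh,h\rangle_\nu=\iint(a\cdot w_t)(a\cdot z)\,d\mu_t\,dt=\frac12\int h^2(\rho_T-\rho_0).$$
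This is the stated identity. Grönwall's inequality gives the bound. ∎

*Proof of Proposition 3.1.* For $N\ge1$, the map $\Phi_N$ embeds the torus as a submanifold $M$. The lattice ball is invariant under coordinate permutations and sign changes, so
$$|D\Phi_N(x)\xi|^2=\sum_{|k|\le N}\lambda_k(k\cdot\xi)^2=g_N|\xi|^2 .$$

Every smooth normal field on $M$ is the gradient along $M$ of a test function vanishing on $M$. Testing with such functions shows that each admissible $w_t$ in (4) is tangent to $M$. Every smooth function on $M$ extends to a test function, so the admissible fields are exactly $w_t\circ\Phi_N=D\Phi_Nu_t$ with $u\in\mathscr U$.

Since $\int_0^T(u_t-\bar u)\rho_t\,dt=0$ pointwise, (4) becomes
$$\mathcal J_N(A)=\frac T2\min_{u\in\mathscr U}\Big\{g_N\mathcal V(u)+\|D\Phi_N\bar u-A\Phi_N\|_\nu^2\Big\}.$$
For fixed $u$, minimizing over $A$ projects each coordinate of $\bar u\cdot\nabla\Phi_N$ onto $V_N$, and leaves the error $\mathcal E_N(\bar u)$. Take $u^N$ to attain the minimum for $A_N$. The pair $(A_N,u^N)$ is a joint minimizer, which proves the claims. ∎

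### A.2 Asymptotics of the closure error

Multiplication by $e_{-k}$ is unitary in $L^2(\nu)$, so
$$\mathcal E_N(v)=\sum_{|k|\le N}\lambda_k\operatorname{dist}^2_{L^2(\nu)}\big(k\cdot v,\ \operatorname{span}\{e_m:|k+m|\le N\}\big).\tag{5}$$
We first determine how the frequencies $k$ are distributed near the cutoff.

**Lemma A.1.** *As the real parameter $N$ tends to infinity, the measures*
$$\pi_N=N^{1-d}\sum_{k\ne0}\delta_{(k/|k|,\,N-|k|)}$$
*converge vaguely to $d\omega\,d\tau$ on $S^{d-1}\times\mathbb R$.*

*Proof.* Take $\phi\in C_c^\infty(S^{d-1}\times\mathbb R)$ and put $\phi_N(x)=\phi(x/|x|,N-|x|)$. For large $N$, each derivative of $\phi_N$ has $L^1$ norm $O(N^{d-1})$. Poisson summation gives $\pi_N[\phi]=\sum_{n\in\mathbb Z^d}I_N(n)$, where $|I_N(n)|\le C(1+|n|)^{-d-1}$ and
$$I_N(n)=\iint\phi(\omega,\tau)(1-\tau/N)^{d-1}e^{-2\pi i(N-\tau)n\cdot\omega}\,d\omega\,d\tau .$$
Clearly $I_N(0)\to\iint\phi$. For $n\ne0$, the image of $d\omega$ under $\omega\mapsto n\cdot\omega$ is absolutely continuous, because $d\ge2$. Hence $I_N(n)\to0$ by the Riemann–Lebesgue lemma. Dominated convergence completes the proof. ∎

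**Lemma A.2.** *For all large $N$ and all $v\in L^2$,*
$$c\,\epsilon_N\sum_m\min(|m|,N)|\hat v(m)|^2\le\mathcal E_N(v)\le C\epsilon_N\sum_{|m|\le N/2}|m||\hat v(m)|^2+Cg_N\sum_{|m|>N/2}|\hat v(m)|^2 .$$

*Proof.* Since $\nu$ is bounded above and below, (5) is comparable to $\sum_m\hat v(m)^*S_N(m)\hat v(m)$, where
$$S_N(m)=\sum_{|k|\le N<|k+m|}\lambda_kkk^\top\preceq g_NI .$$
For $1\le|m|\le N/2$, the contributing $k$ lie in the shell $N-|m|<|k|\le N$. It contains $O(N^{d-1}|m|)$ lattice points, each with $\lambda_k|k|^2\le CN^{2-2s}$. This proves the upper bound.

For the lower bound, fix a nonzero continuous $0\le\zeta\le1$ supported in $(0,\frac14)$. Apply Lemma A.1 to the functions $(\omega\cdot\xi)^2(\omega\cdot\theta-\frac12)_+\zeta(\tau)$, with $\xi,\theta$ unit vectors. This family is compact in the uniform norm, and its integrals are bounded below. Hence, for large $r$ and uniformly in $\xi,\theta$,
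$$\sum_{r-1/4<|k|\le r,\ \ k\cdot\theta\ge|k|/2}(k\cdot\xi)^2\ge c\,r^{d+1}.$$
For $m\neq0$, put $\theta=m/|m|$ and $\ell=\min(|m|,N)$. Use the disjoint shells with $r=N-j/4$, $0\le j<\lfloor2\ell\rfloor$. There are at least $\ell$ of them, and each has $r\ge N/2$. Every counted $k$ satisfies $|k|>N-\ell/2$, so $|k+m|\ge|k|+|m|/2>N$. Thus $S_N(m)\succeq c\,\epsilon_N\ell I$. ∎

**Lemma A.3 (Szegő limit).**

*(a) If $v_N\to v$ in $L^2$, then $\liminf\mathcal E_N(v_N)/\epsilon_N\ge E(v)$.*

*(b) If $v_N\to v$ in $H^{1/2}$ and $g_N\sum_{|m|>N/2}|\hat v_N(m)|^2=o(\epsilon_N)$, then $\mathcal E_N(v_N)/\epsilon_N\to E(v)$.*

*Proof.* Fix $R>0$, and suppose $v_N\to v$ in $L^2$. On $S^{d-1}\times[0,R]$, define
$$G_N(\omega,\tau)=\operatorname{dist}^2_{L^2(\nu)}\big(\omega\cdot v_N,\ \operatorname{span}\{e_m:|(N-\tau)\omega+m|\le N\}\big).$$
These functions are uniformly bounded. Let $G$ be the integrand defining $E(v)$.

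Suppose $(\omega_N,\tau_N)\to(\omega,\tau)$, where $\tau\ne m\cdot\omega$ for every $m\in\mathbb Z^d$. This excludes only a null set of limits. For each $m$,
$$|(N-\tau_N)\omega_N+m|-N\longrightarrow m\cdot\omega-\tau,$$
so the index sets converge pointwise to $\{m:m\cdot\omega\le\tau\}$.

It follows that $G_N(\omega_N,\tau_N)\to G(\omega,\tau)$. Indeed, every trigonometric polynomial in $H_{\omega,\tau}$ is eventually admissible, which gives the upper limit. The nearest points are bounded and their weak limits lie in $H_{\omega,\tau}$, which gives the lower limit.

By Lemma A.1, the restrictions of $\pi_N$ to $S^{d-1}\times[0,R]$ converge weakly. For weakly convergent finite measures, bounded integrands that converge in the above sense have convergent integrals (Billingsley, 1968, Theorem 5.5). Also, $\lambda_k|k|^2/N^{2-2s}\to1$ uniformly for $N-R\le|k|\le N$. The part of (5) from this shell, divided by $\epsilon_N$, therefore converges to
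$$\int_{S^{d-1}}\int_0^RG\,d\tau\,d\omega.$$
Letting $R\to\infty$ proves (a).

For a trigonometric polynomial $p$ with frequencies $|m|\le R$, nothing outside this shell contributes. Hence $\mathcal E_N(p)/\epsilon_N\to E(p)$. Under the hypotheses of (b), Lemma A.2 gives
$$\limsup\mathcal E_N(v_N-p)/\epsilon_N\le C\|v-p\|^2_{H^{1/2}}.$$
Both $\mathcal E_N^{1/2}$ and $E^{1/2}$ are seminorms, so letting $p\to v$ proves (b). ∎

### A.3 Proof of the selection principle

*Proof of Theorem 3.2.*

*Step 1: Control of the mean, and existence of $f^\star$.* For a time-independent field $w$, let $|w|_*$ be its distance to the closed subspace $\mathscr U-f$ in $L^2(T^{-1}\rho_t\,dx\,dt)$. This seminorm is at most $\|w\|_\nu$. By our standing assumption, it is a norm on constant fields. For $u\in\mathscr U$ we have $|\bar u-f|_*\le\mathcal V(u)^{1/2}$. The spatial mean $\langle\bar u\rangle$ therefore satisfies
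$$|\langle\bar u\rangle|\le C\big(1+\mathcal V(u)^{1/2}+\|\bar u-\langle\bar u\rangle\|_{L^2}\big).\tag{6}$$
Thus $E$ is coercive on the closed affine subspace $\mathcal K\cap H^{1/2}$ of $H^{1/2}$, and attains its minimum there. The difference of two minimizers has zero energy. It is then a constant gauge field, and so vanishes.

*Step 2: Compactness.* Since $f$ is smooth, Lemma A.3(b) gives
$$\mathcal F_N(u^N)\le\mathcal F_N(f)=\mathcal E_N(f)\le C\epsilon_N.$$
The frequencies $N/2\le|k|\le N$ show that $g_N\ge cN\epsilon_N$. Together with Lemma A.2, this yields
$$\mathcal V(u^N)\le C/N,\qquad\sum_m\min(|m|,N)|\hat f_N(m)|^2\le C .$$
These bounds and (6) make $(f_N)$ precompact in $L^2$.

If $f_N\to u$ along a subsequence, then $u^N\to u$ in space-time $L^2$, so $u\in\mathcal K$. Along that subsequence, Lemma A.3(a) gives
$$E(f^\star)\le E(u)\le\liminf\ \epsilon_N^{-1}\min\mathcal F_N<\infty.\tag{7}$$

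*Step 3: The matching upper bound.* We show that each of conditions 1–3 implies
$$\limsup\ \epsilon_N^{-1}\min\mathcal F_N\le E(f^\star).\tag{8}$$

Under condition 1, $g_N\le CN\epsilon_N$. Also $N\sum_{|m|>N/2}|\widehat{f^\star}(m)|^2\to0$. Lemma A.3(b) thus applies to the competitor $f^\star$ itself.

Under condition 2, apply Lemma A.3(b) to each smooth consistent field, and then let that field tend to $f^\star$.

Under condition 3, the flux $j=\rho_0(f^\star-f)\in H^{1/2}$ is divergence-free and vanishes outside $Z$. Choose an even Schwartz function $\beta$ on $\mathbb R^d$ with integral one and Fourier support in $\{|\xi|\le1/4\}$. Set
$$j_N(x)=\int_{\mathbb R^d}N^d\beta(Ny)\,j(x-y)\,dy,\qquad u_t=f+\frac{j_N}{\rho_t},\qquad v_N=f+\frac{j_N}{\rho_0}.$$
Then $u\in\mathscr U$, and $v_N\to f^\star$ in $H^{1/2}$. The frequencies of $j_N$ are at most $N/4$, and $f$ and $1/\rho_0$ are smooth. Hence the part of $v_N$ above frequency $N/2$ is $O(N^{-p})$ in $L^2$ for every $p$. Lemma A.3(b) gives $\mathcal E_N(v_N)/\epsilon_N\to E(f^\star)$.

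The gradient of a smooth function vanishes almost everywhere on its zero set. Iterating this fact, first for rational $t$ and then by continuity, shows that all $\rho_t-\rho_0$ vanish to infinite order at almost every point of $Z$. If $x-y$ is such a point, then $|\rho_t(x)-\rho_0(x)|\le C_p|y|^p$. Minkowski's inequality now gives
$$\sup_t\|u_t-v_N\|_{L^2}\le C\sup_t\|(\rho_t-\rho_0)j_N\|_{L^2}=O(N^{-p})\quad\text{for every }p.$$
Both $\mathcal V(u)$ and $\|\bar u-v_N\|_\nu^2$ are therefore smaller than every power of $N$. Since $\mathcal E_N(\cdot)\le g_N\|\cdot\|_\nu^2$ and $g_N/\epsilon_N$ grows at most polynomially, we get $\mathcal F_N(u)/\epsilon_N\to E(f^\star)$. This proves (8).

*Step 4: Conclusion.* By (7), (8) and uniqueness, every limit point equals $f^\star$. Hence $f_N\to f^\star$ and $\min\mathcal F_N/\epsilon_N\to E(f^\star)$. Proposition 3.1 gives the asymptotics of $\min\mathcal J_N$. ∎

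### A.4 From convergence of fields to convergence of semigroups

*Proof of Theorem 3.4.* (a) By precompactness, it suffices to argue along a subsequence with $f_N\to u\in\mathcal K$. Averaging the continuity equation in time gives $\nabla\cdot(\nu u)=-\nu b$. Thus $r_t=\rho_t/\nu$ satisfies
$$\partial_tr_t+u\cdot\nabla r_t-br_t=0.$$
Let $p_t\in V_N$ be the Fourier truncation of $r_t$. It converges to $r_t$ in $C^1([0,T]\times\mathbb T^d)$. Polarizing Proposition 3.3 gives $L_N^*=-L_N+\Pi_Nb$ on $V_N$, so
$$\partial_tp_t-L_N^*p_t=\Pi_N(\partial_tp_t+f_N\cdot\nabla p_t-bp_t)\longrightarrow0$$
in $L^2$, uniformly in $t$. Duhamel's formula and Proposition 3.3 yield $\sup_t\|U_N(t)^*p_0-r_t\|_\nu\to0$. Pairing with $h$ and using $p_0\to r_0$ proves (a).

(b) We use the first Trotter–Kato theorem (Engel & Nagel, 2000, Theorem III.4.8). It states that $C_0$-semigroups with a common exponential bound converge strongly, locally uniformly in time, if their generators converge on a core of the limiting generator.

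The operators $L_N\Pi_N$ generate $U_N(t)\Pi_N+(I-\Pi_N)$, and Proposition 3.3 supplies the common bound. For a trigonometric polynomial $h$ and large $N$,
$$L_N\Pi_Nh=\Pi_N(f_N\cdot\nabla h)\longrightarrow f^\star\cdot\nabla h\quad\text{in }L^2.$$
Since $I-\Pi_N\to0$ strongly, (b) follows.

(c) If $f^\star=f$, then condition 2 holds and (b) applies. Conversely, let $s<1+d/2$ and suppose $U_N(t)\Pi_N\to U(t)$. For a trigonometric polynomial $h$, pass to the limit in $U_N(t)h-h=\int_0^tU_N(r)L_Nh\,dr$ to obtain
$$U(t)h-h=\int_0^tU(r)(f^\star\cdot\nabla h)\,dr.$$
Differentiating at $t=0$ gives $f\cdot\nabla h=f^\star\cdot\nabla h$ for all such $h$. Hence $f=f^\star$. ∎

For completeness, we justify the two examples of regular fields. For a smooth field, $C^\infty$ is dense and invariant under the flow, and hence is a core. Trigonometric polynomials are dense in it for the $C^1$ norm. A shear acts on the $n$th Fourier mode in $x_2$ as multiplication by $inv(x_1)$, and trigonometric polynomials are dense in $L^2((1+v^2)\,dx_1)$.

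### A.5 Proofs for the examples

*Proof of Proposition 4.1.* Here $\nu\equiv1$, so a gauge field satisfies $\nabla\cdot w=0$ and $w\cdot\nabla\rho_t=0$. Over the two arcs, the second condition reads
$$w_1\chi'\cos(x_2\mp t)-w_2\chi\sin(x_2\mp t)=0\quad\text{for all }t,$$
and forces $w=0$. The gauge fields are therefore exactly the divergence-free fields vanishing on these two strips. Both the standing assumption and condition 3 hold.

The set $\mathcal K$ and the energy $E$ are invariant under translations in $x_2$. By uniqueness, $f^\star$ is independent of $x_2$. Its first component is then constant, and hence zero. By (2),
$$E(0,v^\star)=\frac23\sum_n|n||\widehat{v^\star}(n)|^2=\frac1{3\pi}\int_{\mathbb D}|\nabla\tilde v|^2,$$
where $\tilde v$ is the harmonic extension of $v^\star$ to the unit disc.

We must therefore minimize the Dirichlet integral with values $\pm1$ on the arcs. The Schwarz–Christoffel map $\psi$ with $\psi'(z)=c(1+z^4)^{-1/2}$ sends the disc onto the square $[-1,1]^2$, and the arcs onto its vertical sides. On the square, the minimizer is the horizontal coordinate, with Dirichlet integral $4$. Conformal invariance gives $\tilde v=\operatorname{Re}\psi$ and $E(f^\star)=4/(3\pi)$. The formula for $v^\star$ follows because $|\psi'(e^{i\theta})|$ is proportional to $|\cos2\theta|^{-1/2}$. Theorem 3.2 with $T=2\pi$ gives the constant $4/3$. ∎

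*Proof of Theorem 4.2.*

*Step 1: Construction.* Fix a nonnegative $\ell\in H^{1/2}(\mathbb T)$ tending to infinity at $0$. A function with a $\log\log(1/|x|)$ singularity will do. For a dense sequence $(a_j)$ in $\mathbb T$, put
$$\eta=\min\Big(1,\ \delta\sum_{j\ge1}2^{-j}\ell(\cdot-a_j)\Big).$$
Truncation does not increase the Gagliardo norm, so $\|\eta\|_{H^{1/2}}\le C\delta$. Moreover, $\eta=1$ on an open set $O$ containing every $a_j$.

Choose a smooth $0\le\chi\le\frac12$ that is positive exactly on $O$. Multiplying it by $(2+\cos x_1)/3$ if necessary, we may assume that $\chi$ is not invariant under $x_1\mapsto\pi-x_1$.

*Step 2: The gauge fields are shears.* Let $w$ be a gauge field. By (1), at almost every point the function
$$w\cdot\nabla\rho_t=w_1\chi'\cos(x_2-tv)-\chi\,(w_2-tv'w_1)\sin(x_2-tv)$$
is a time-independent multiple of $\rho_t$. Since $v>0$, the functions $1$, $\cos(x_2-tv)$, $\sin(x_2-tv)$ and $t\sin(x_2-tv)$ of $t$ are linearly independent. Therefore $\chi v'w_1=\chi w_2=0$, and $w=0$ almost everywhere on $O\times\mathbb T$. This verifies the standing assumption and condition 3.

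Outside $O\times\mathbb T$ we have $\rho_t=1$, so $\nabla\cdot w=0$ on the whole torus. In terms of Fourier coefficients in $x_2$,
$$\partial_1w_{1,n}=-in\,w_{2,n}\in L^2(\mathbb T).$$
Each $w_{1,n}$ is thus continuous and vanishes on the dense set $O$. Hence $w_1=0$, and $w_{2,n}=0$ for $n\ne0$. In particular, $f^\star=(0,v^\star(x_1))$ is regular, and $v^\star=v$ almost everywhere on $O$.

*Step 3: The selected field is wrong.* The field $(0,v\eta)$ is consistent, because it differs from $f$ by a shear supported where $\rho_t=1$. Since $\frac12\le\nu\le\frac32$, we have
$$E(f^\star)\le E(0,v\eta)\le C\delta^2,\qquad E(f)\ge c>0,$$
with constants independent of $\delta$. For small $\delta$, Theorem 3.4(b) now proves (b). Theorem 3.2 gives $\min\mathcal J_N=O(N^{3-2s})\to0$.

*Step 4: FT holds.* The operator $U(t)^*$ is invertible on $H^s$, so it suffices to treat lag zero. Let a bounded operator $B$ preserve $\Phi_\#\rho_r$ for every $r\in[0,T/2]$. It then maps their common support $\Phi(\mathbb T^2)$ into itself. Thus $B\Phi=\Phi\circ G$ for a continuous map $G$ preserving each $\rho_r$.

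Put $q_r=\rho_r/\rho_0$. Preservation of $\rho_0$ and $\rho_r$ gives
$$\int(q_r\circ G)^2\rho_0=\int q_r^2\rho_0=\int(q_r\circ G)\,q_r\,\rho_0 .$$
Hence $\int(q_r\circ G-q_r)^2\rho_0=0$, and $q_r\circ G=q_r$ everywhere by continuity.

For $x_1\in O$, the function $r\mapsto q_r(x)$ is a positive constant plus a nonzero sinusoid. Compare its frequency, relative amplitude and phase with those at $y=G(x)$. We obtain
$$y_1\in\{x_1,\pi-x_1\},\qquad\chi(y_1)=\chi(x_1),\qquad y_2=x_2 .$$
By density, these relations hold for every $x$. On each of the two components of $\{\cos x_1\ne0\}$, continuity forces $G$ to be either the identity or the reflection. The reflection would make $\chi$ symmetric, which we excluded. So $G$ is the identity. The features span a dense subspace, so $B=I$. This completes (a).

*Step 5: Instability.* For all small $t>0$, we have $e^{itv^\star}\ne e^{itv}$ on a set of positive measure. Fix such a $t$. The norm $\|e^{tA_N}\|$ equals the $H^s$ operator norm of $U_N(t)$ on $V_N$. If it were bounded along a subsequence, the $L^2$ limit
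$$\lim_NU_N(t)e^{ix_2}=e^{ix_2+itv^\star(x_1)}$$
would belong to $H^s$, and so have a continuous representative. This representative agrees with $e^{ix_2+itv(x_1)}$ on the dense open set $O\times\mathbb T$, and hence everywhere. This contradicts the choice of $t$ and proves (c). ∎

**Limitations.** Apart from Proposition 3.3, the results concern Fourier dictionaries with spherical cutoffs on the torus. We assume smooth positive densities and exact population objectives, and do not treat sampling error, finitely many test functions or spectral convergence. For $s\ge1+d/2$, we identify the limit only under condition 2 or 3, and we do not know whether these conditions can be dropped. Without them, the compactness statement of Theorem 3.2 and the prediction guarantee of Theorem 3.4(a) remain valid.
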